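# On the Number of Subsimplices Needed to Close the Doubly Nonnegative Gap of a Standard Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the doubly nonnegative relaxation of a standard quadratic program is inexact, one can subdivide the unit simplex and apply the relaxation on each subsimplex. We determine how many subsimplices are needed in the worst case to cover the simplex and reduce the relative gap to $\varepsilon$. The $n$th root of this number equals $\min\{n^{1/5},\varepsilon^{-1/4}\}$, up to a factor polylogarithmic in $n/\varepsilon$. In particular, every simplicial branch-and-bound method that prunes by doubly nonnegative bounds needs $n^{n/5-o(n)}$ nodes on some instances, whatever its subdivision rule. Such methods are therefore asymptotically slower than enumerating all $2^n$ supports. The matching upper bound shows that the exponent $1/5$ is exact for covers. It rests on a local structure theorem for arbitrary copositive forms.

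## 1 Introduction

Let $Q$ be a symmetric $n\times n$ matrix and let $\Delta_n=\{x\ge 0: e^Tx=1\}$. The standard quadratic program and its doubly nonnegative relaxation are

$$
\nu(Q)=\min_{x\in\Delta_n}x^TQx,\qquad
\ell(Q)=\min\{\langle Q,X\rangle:\ \langle E,X\rangle=1,\ X\succeq0,\ X\ge0\},
$$

where $e$ is the all-ones vector and $E=ee^T$. Gökmen and Yıldırım [10] characterized the instances with $\ell(Q)=\nu(Q)$. They also showed that passing to the faces given by the maximal cliques of the convexity graph can close a positive gap, but need not do so.

This suggests asking how many pieces it takes to remove the gap of an arbitrary instance. A *subsimplex* is a set $V\Delta_n$, where $V$ is a nonsingular matrix with columns in $\Delta_n$. The restriction of the problem to it is the standard quadratic program with matrix $V^TQV$. We call the subsimplex *$\varepsilon$-certified* if

$$
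\ell(V^TQV)\ \ge\ \nu(Q)-\varepsilon\|Q\|_{\max},\qquad \|Q\|_{\max}=\max_{i,j}|Q_{ij}| .
$$

A subsimplex on which the relaxation is exact is $0$-certified. Let $\chi(Q,\varepsilon)$ be the least number of $\varepsilon$-certified subsimplices that cover $\Delta_n$, and let $\chi(n,\varepsilon)=\max_Q\chi(Q,\varepsilon)$.

Our main result is that, for an absolute constant $C$, all $n\ge3$ and all $0<\varepsilon\le 1/2$,

$$
\left(\frac{\mu}{\log^C n}\right)^{n}\ \le\ \chi(n,\varepsilon)\ \le\ \left(\mu\,\log^C\frac n\varepsilon\right)^{n},
\qquad \mu=\min\{n^{1/5},\varepsilon^{-1/4}\}. \tag{1}
$$

Thus $\chi(n,\varepsilon)=n^{n/5+o(n)}$ throughout the range $\exp(-n^{o(1)})\le\varepsilon\le n^{-4/5}$. The individual contributions are the following.

1. We prove the lower bound in (1) for a difference of two Wishart matrices, with probability tending to one (Section 3).
2. We deduce that simplicial methods for standard quadratic programs and for copositivity testing need superexponentially many subsimplices when they prune by doubly nonnegative or weaker bounds (Section 3). In contrast, $2^n$ polytopes with at most $2n$ facets each always suffice (Section 2).
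3. We show that every copositive form has locally, after few coordinates are fixed, a quadratic minorant whose Hessian is controlled by a single parameter $\beta$ (Sections 4.1 and 4.2).
4. From this minorant we construct certified subsimplices of two shapes. Their volumes have $n$th roots of order $(\beta n)^{-1/4}$ and $\beta$. The larger of the two is at least $n^{-1/5}$, and this leads to the upper bound in (1) (Sections 4.3 and 4.4).

The lower bound applies to all covers, hence to all partitions. The upper bound produces a cover whose members may overlap. Section 5 lists the questions that this leaves open.

### 1.1 Literature Review

Bundfuss and Dür [5] test the copositivity of a matrix $A$ by refining a simplicial partition until every matrix $V^TAV$ is nonnegative. Sponsel, Bundfuss and Dür [14] allow larger cones, including the cone of sums of a positive semidefinite and a nonnegative matrix. That choice is the doubly nonnegative bound. Cheaper tests for subsets of this cone appear in [4, 15]. Ahmadi, Dash, Hua and Stellato [1] place such certificates in a general theory of disjunctive sums of squares. These papers are the closest to ours.

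The usual convergence argument for these methods lets the diameters of the subsimplices tend to zero; see [9]. An $\ell_1$-diameter of $\sqrt\varepsilon$ guarantees $\varepsilon$-certification, but a cover of that diameter has at least $\varepsilon^{-(n-1)/2}$ members. By (1), the correct base is $\varepsilon^{-1/4}$, and its polynomial growth stops at $n^{1/5}$. Exponential lower bounds for general branching are known in integer programming [8]. We know of no earlier superexponential lower bound for arbitrary simplicial subdivisions. Recent results on exactness without subdivision include [3, 6].

Several ideas are borrowed. The Wishart test matrix in Section 3 resembles the one used for semidefinite relaxations of sparse principal component analysis [12]. The rounding step there is a form of Maurey's empirical method. Lemma 4.2 is a variant of a bound of Nemirovski, Roos and Terlaky [13]. The potential in Proposition 4.1 is modelled on penalized covariance selection [2] and on the removal of rows of high leverage [7].

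### 1.2 Notation

The order $\ge$ is entrywise and $\succeq$ is the semidefinite order. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The $i$th row of $M$ is $M_i$. The indicator vector of a set $X$ is $\mathbf 1_X$, and $\circ$ is the entrywise product. We identify $\mathbb R^T$ with the vectors supported on $T$.

The letter $C$ denotes absolute constants. Each of Sections 3 and 4 fixes a large logarithmic parameter $L$. We write $a\lesssim b$ for $a\le L^Cb$, and $\tilde O(b)$ for a quantity of absolute value $\lesssim b$. When a parameter is to be chosen as a large power of $L$, the hidden exponents do not depend on it until it has been fixed.

## 2 Preliminaries

### 2.1 Certificates and Two Finite Decompositions

Let $\mathcal{SPN}$ be the cone of sums $P+N$ of symmetric matrices with $P\succeq0$ and $N\ge0$. It is preserved by $K\mapsto X^TKX$ whenever $X\ge0$. Conic duality (see [10]) and the identity $V^TEV=E$ give

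$$
\ell(V^TQV)\ge\lambda\iff V^T(Q-\lambda E)V\in\mathcal{SPN}. \tag{2}
$$

The right-hand condition is unaffected by positive scalings of the columns of $V$.

We record two elementary decompositions. The first shows that $\chi(n,\varepsilon)\le n!$.

**Proposition 2.1.** *For every $Q$, the simplex $\Delta_n$ has a partition into at most $n!$ subsimplices with $V^TQV\ge\nu(Q)E$.*

*Proof.* For each nonempty index set $S$, let $x^S$ minimize $x^TQx$ over the face supported on $S$. First-order optimality gives $y^TQx^S\ge\nu(Q)$ for all $y$ in that face. The face is the union of the pyramids with apex $x^S$ over its facets. By induction, $\Delta_n$ is partitioned by the full-dimensional sets among $\operatorname{conv}\{x^{S_1},\dots,x^{S_n}\}$, where $S_1\subset\dots\subset S_n$ runs over the maximal chains. ∎

The second serves only for comparison. Put $A=Q-\nu(Q)E$. If $A_{SS}\succ0$, with $S=\emptyset$ allowed, let $A^S$ be the Schur complement of $A_{SS}$ and let $\bar S$ be the complement of $S$. Then

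$$
x^TAx=(\text{a positive semidefinite form})+\sum_{j\in\bar S}x_j\,(A^Sx_{\bar S})_j .
$$

This is the analogue of the certificate (2) on the polytope $\{x\in\Delta_n: A^Sx_{\bar S}\ge0\}$.

**Proposition 2.2.** *These polytopes, of which there are at most $2^n$, cover $\Delta_n$.*

*Proof.* Given $x\in\Delta_n$, minimize $(x+y)^TA(x+y)$ over $y\ge0$. The minimum is attained by the Frank–Wolfe theorem. Choose a minimizer with minimal support $S$. Then $A(x+y)$ is nonnegative and vanishes on $S$, and $A_{SS}\succeq0$. A null vector of $A_{SS}$ would allow us to reduce the support, so $A_{SS}\succ0$. Finally, $A^Sx_{\bar S}=(A(x+y))_{\bar S}\ge0$. ∎

### 2.2 Probabilistic Tools

We use the following standard facts.

**Gaussian matrices** [17]. Let $G$ be a $k\times n$ matrix of independent standard normal entries, with $k\le n$. Then $\|G\|\le3\sqrt n$ with probability $1-o(1)$, and

$$
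\mathbb E\sup_{\|x\|_1\le1}\big|\,\|Gx\|-\sqrt k\|x\|\,\big|\le C\sqrt{\log n}. \tag{3}
$$

For a fixed matrix $M$ and $h>0$, each of the following fails with probability at most $2\exp(-h)$:

$$
\|GM\|_F\le\sqrt k\|M\|_F+\sqrt{2h}\|M\|,\qquad
|\langle M,G^TG-kI\rangle|\le C\big(\sqrt{kh}\|M\|_F+h\|M\|\big). \tag{4}
$$

**Matrix Bernstein inequality** [16]. If the $X_i$ are independent centered matrices with both dimensions at most $n$ and $\|X_i\|\le\kappa$, then

$$
\mathbb E\Big\|\sum X_i\Big\|^2\le C\log^2 n\,\Big(\kappa^2+\Big\|\sum\mathbb EX_iX_i^T\Big\|+\Big\|\sum\mathbb EX_i^TX_i\Big\|\Big). \tag{5}
$$

**Decoupling** [17, Section 6.1]. If $J$ has independent centered rows, $J'$ is an independent copy, and $F$ has zero diagonal, then $\mathbb E\|J^TFJ\|\le4\,\mathbb E\|J'^TFJ\|$.

We also use the scalar Hoeffding and Bernstein inequalities. Both remain valid for sampling without replacement [11].

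## 3 Standard Quadratic Programs That Require Many Subsimplices

In this section $n$ is large, $L=\log n$, and $k$ is an integer with $1\le k\le n^{4/5}$. Let $G$ and $H$ be independent $k\times n$ standard Gaussian matrices, and put

$$
Q=G^TG-\tfrac12H^TH,\qquad A=Q+10L^2E .
$$

We show that a simplicial cone on which $A$ has a certificate can contain only a tiny part of the cube $[1,2]^n$. The cone may depend on $G$ and $H$, so we first prove estimates that hold uniformly over a finite family of approximations.

### 3.1 Uniform Estimates

Let $s=\lceil\sqrt k\rceil$ and $h=20ns\log n$. Let $\mathcal V$ be the set of nonnegative $n\times n$ matrices whose entries are multiples of $1/s$ and sum to at most $6n$. For each $\tilde V\in\mathcal V$, fix a polar decomposition $\tilde V=SU$ with $S\succeq0$ and $U$ orthogonal. Let $\mathcal B$ be the set of $n\times n$ zero-one matrices with at most $s$ ones in each row and column.

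**Lemma 3.1.** *With probability $1-o(1)$, the following hold for all $x\in\mathbb R^n$, all $SU\in\mathcal V$ and all $B\in\mathcal B$:*

1. *$\|G\|\le3\sqrt n$ and $\big|\|Gx\|-\sqrt k\|x\|\big|\le L\|x\|_1$, and likewise for $H$;*
2. *$\operatorname{tr}(HSH^T)\ge k\operatorname{tr}S-C(\sqrt{kh}\|S\|_F+h\|S\|)$;*
3. *$\|GSH^T\|_F\le k\|S\|_F+C\sqrt{nh}\,\|S\|$;*
4. *$|\langle UBU^T,H^TH-kI\rangle|\lesssim nk$.*

*Proof.* Part 1 follows from the norm bound in Section 2.2, (3) and Markov's inequality. Parts 2 and 4 follow from the second estimate in (4), since $\|B\|_F\le\sqrt{ns}$ and $\|B\|\le s$. For part 3, apply the first estimate in (4) to $HS$, and then, conditionally on $H$, to $G(SH^T)$. A union bound applies because

$$
|\mathcal V|\,|\mathcal B|\le(n^2+1)^{6ns}(n+1)^{ns}\le\exp(3h/4).\qquad∎
$$

### 3.2 A Determinant Bound

**Proposition 3.1.** *Suppose that the conclusions of Lemma 3.1 hold. If $V\ge0$, $Ve\le2e$ and $V^TAV\in\mathcal{SPN}$, then $|\det V|^{1/n}\lesssim k^{-1/4}$.*

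*Proof.* Let $\Lambda$ be a large power of $L$ and put $t=\Lambda k^{-1/4}$. Suppose that $|\det V|\ge t^n$. Write $V^TAV=P+N$ with $P\succeq0$ and $N\ge0$. Then $e^TNe\le(Ve)^TA(Ve)\lesssim n^2$.

*Step 1: regularizing the columns.* Replace column $v_j$ by zero if $e^Tv_j>2L$ or if $(Ne)_j>L\,e^TNe/n$. This affects at most $2n/L$ columns. Scale each remaining column of norm greater than $\sqrt t$ down to norm $\sqrt t$. Call the result $\hat V$, and scale the certificate accordingly:

$$
K:=\hat V^TA\hat V=\hat P+\hat N .
$$

The bounds on the row and column sums give $\|\hat V\|\le2\sqrt L$. We claim that

$$
\|\hat V\|_*\gtrsim nt. \tag{6}
$$

If at least $n/L$ columns were scaled to norm $\sqrt t$, this follows from $\|\hat V\|_*\ge\|\hat V\|_F^2/\|\hat V\|$. Otherwise, $m\ge n-3n/L$ columns are unchanged. The product of the original norms of the other columns is at most $\exp(e^TVe)\le\exp(2n)$. By Hadamard's inequality, the singular values of the unchanged submatrix have product at least $t^n\exp(-2n)$. Their sum is therefore at least $m\,(t\exp(-2))^{n/m}$. This is $\gtrsim nt$, because $t\exp(-2)\ge1/n$ and $n/m\le1+6/L$.

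By Lemma 3.1(1) and $k^{5/4}\le n$, we have $\|K\|_{\max}\lesssim kt\le\Lambda n/\sqrt k$. Since $\hat P_{ii}\le K_{ii}$, it follows that $\|\hat N\|_{\max}\le2\|K\|_{\max}$. The row sums of $\hat N$ are $\lesssim n$. Hence, for some $b\lesssim\Lambda n/\sqrt k$, the matrix $\hat N/b$ has entries in $[0,1]$ and row and column sums at most $s$. These constraints are totally unimodular, so

$$
\hat N/b\in\operatorname{conv}\mathcal B. \tag{7}
$$

*Step 2: rounding.* Round the entries of $\hat V$ independently and without bias to adjacent multiples of $1/s$. The error in entry $(i,j)$ has absolute value at most $1/s$ and variance at most $\hat V_{ij}/s$. By (5) and Markov's inequality, some $\tilde V=SU\in\mathcal V$ satisfies $\|\hat V-\tilde V\|\lesssim k^{-1/4}$.

Put $\tau=\operatorname{tr}S$ and $\tau_0=nk^{-1/4}$. For $\Lambda$ large, (6) yields

$$
\tau\gtrsim\Lambda\tau_0,\qquad\|S\|\lesssim1,\qquad\|S\|_F^2\lesssim\tau. \tag{8}
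$$

We also have $k\le\tau_0$, $\ h\lesssim k\tau_0$ and $\sqrt{nh}\lesssim\sqrt k\,\tau_0$.

*Step 3: testing the certificate.* Let $Y=U^TH^THU\succeq0$. Then

$$
\langle K,Y\rangle=\|G\hat VU^TH^T\|_F^2-\tfrac12\|H\hat VU^TH^T\|_F^2+10L^2\|HU\hat V^Te\|^2 .
$$

Replacing $\hat VU^T$ by $S$ changes each Frobenius norm by at most $9n\sqrt k\,\|\hat V-\tilde V\|\lesssim\sqrt k\,\tau_0$. Lemma 3.1(2) and (3) give

$$
\|GSH^T\|_F\lesssim\sqrt{k\tau\tau_0},\qquad
\|HSH^T\|_F\ge\frac{\operatorname{tr}(HSH^T)}{\sqrt k}\ge\sqrt k\,\tau-\tilde O\big(\sqrt{k\tau\tau_0}\big).
$$

The last term of $\langle K,Y\rangle$ is $\lesssim n^2\le k\tau_0^2$. By (8), for $\Lambda$ large we obtain $\langle K,Y\rangle\le-k\tau^2/3$.

On the other hand, (7) and Lemma 3.1(4) give

$$
\langle K,Y\rangle\ge\langle\hat N,Y\rangle
=k\operatorname{tr}\hat N+\langle U\hat NU^T,H^TH-kI\rangle
\ge-\tilde O(bnk)\ge-\tilde O(\Lambda k\tau_0^2).
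$$

Thus $\tau^2\lesssim\Lambda\tau_0^2$. This contradicts (8) when $\Lambda$ is a large enough power of $L$. ∎

### 3.3 The Lower Bound

**Theorem 3.1.** *With probability $1-o(1)$, every cover of $\Delta_n$ by subsimplices with $V^TAV\in\mathcal{SPN}$ has at least $(k^{1/4}/L^C)^n$ members, and $\chi(Q,1/k)$ is at least this number. Consequently, the lower bound in (1) holds.*

*Proof.* Assume the conclusions of Lemma 3.1, and consider such a cover with $\chi$ members. The cones over its members cover $[1,2]^n$. One of them, say $V\mathbb R^n_+$, meets this cube in a convex body $\mathbf K$ of volume at least $1/\chi$. Scale the columns of $V$ so that $Ve$ is the centroid of $\mathbf K$. Then $Ve\le2e$.

The function $e^TV^{-1}x$ is nonnegative on $\mathbf K$ and has mean $n$. By Markov's inequality, at least half of $\mathbf K$ lies in $V\{z\ge0:e^Tz\le2n\}$. Therefore

$$
\frac1{2\chi}\le\frac{(2n)^n}{n!}|\det V|\le6^n|\det V|,
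$$

and Proposition 3.1 gives the first assertion.

For $x\in\Delta_n$, Lemma 3.1(1) gives $\|Hx\|\le\|Gx\|+2L$, so $\nu(Q)\ge-4L^2$. It also gives $\|Q\|_{\max}\le3(k+L^2)\le6kL^2$. By (2), every $(1/k)$-certified subsimplex satisfies $V^TAV\in\mathcal{SPN}$.

For (1), take $k=\lfloor\min\{n^{4/5},1/\varepsilon\}\rfloor$. Bounded values of $n$ are covered by increasing $C$. ∎

**Corollary 3.1.** *For large $n$, there is a strictly copositive integer matrix $A'$ with $\|A'\|_{\max}\le n$ such that every cover of $\Delta_n$ by subsimplices with $V^TA'V\in\mathcal{SPN}$ has at least $n^{n/5-o(n)}$ members. The same number is needed to cover $\Delta_n$ by subsimplices on which the relaxation of $A'$ is exact.*

*Proof.* Take $k=\lfloor n^{4/5}\rfloor$ and round the entries of $A$ down. Then $\nu(A')\ge6L^2-1>0$, and $V^TA'V\in\mathcal{SPN}$ implies $V^TAV\in\mathcal{SPN}$. Exactness on a subsimplex gives $\ell(V^TA'V)\ge\nu(A')>0$, so (2) applies. ∎

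The leaves of a simplicial branch-and-bound tree form a cover, and no incumbent value is smaller than $\nu(Q)$. These bounds therefore hold for every subdivision rule, provided that nodes are discarded only by a lower bound no stronger than $\ell$. This includes the copositivity tests of [5, 15], and that of [14] with any subcone of $\mathcal{SPN}$. It does not include methods that also discard regions by optimality conditions.

## 4 Small Covers for Arbitrary Standard Quadratic Programs

In this section $L=C_0\log(n/\varepsilon)$, where $C_0$ is a large absolute constant, and $q=\lfloor n/L^2\rfloor$. We may assume that $n$ exceeds any fixed power of $L$, since otherwise $n!\le L^{Cn}$ and Proposition 2.1 gives the upper bound.

We first study the objective near one point, in rescaled coordinates. Let $\mathcal I$ be a set of at most $n$ indices. A quadratic polynomial $f$ on $\mathbb R^{\mathcal I}$, with quadratic part $u^TBu$, is *admissible* if

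$$
f\ge0\ \text{ on }\{u\ge-e\},\qquad f\ge\frac{\varepsilon}{32}\ \text{ on }\{\|u\|_\infty\le\tfrac12\},\qquad f(0)\le3,\qquad\|B\|_{\max}\le\frac{3L^2}{n^2}.
$$

We will repeatedly restrict $f$ to coordinate subspaces. Each discarded coordinate will cost a factor $\exp(L)$ in the size of the cover, so we can afford to discard $O(n/L)$ of them.

### 4.1 Choosing a Scale

**Lemma 4.1.** *Let $f$ be a quadratic polynomial with quadratic part $B$. Suppose that $f\ge0$ on a set $\mathbf K$ containing $\{u:\|u-u^*\|_\infty\le1/4\}$. If $\zeta$ is a centered random vector with covariance $\Sigma$ and*

$$
\mathbb E\big[(1+\|\zeta\|^2)\,\mathbf 1\{u^*+\zeta\notin\mathbf K\}\big]\le1/25,
$$

*then $\langle B,\Sigma\rangle\ge-2f(u^*)$.*

*Proof.* Write $f(u^*+z)=F(1,z)$ with $F$ a quadratic form. For every unit vector $w$, the form $F$ is nonnegative at $(1,0)\pm w/5$. Adding the two inequalities gives $F(w)\ge-25f(u^*)$. Hence $f(u^*+z)\ge-25f(u^*)(1+\|z\|^2)$ for all $z$. It follows that $f(u^*)+\langle B,\Sigma\rangle=\mathbb Ef(u^*+\zeta)\ge-f(u^*)$. ∎

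**Lemma 4.2.** *If a quadratic polynomial $f$ in at most $n$ variables is nonnegative for $\|u\|_\infty\le1/2$, then there is $d\ge0$ such that $f(u)+\sum_id_iu_i^2\ge e^Td/L$ for all $u$.*

*Proof.* Minimize $f(u)+\langle B,\Sigma\rangle$ subject to $\Sigma\succeq0$ and $u_i^2+\Sigma_{ii}\le1/L$ for all $i$. This is a strictly feasible semidefinite program in the variables $(u,\,uu^T+\Sigma)$.

For a feasible pair, let $\zeta$ be centered Gaussian with covariance $2\Sigma$. Then $\|\zeta\|_\infty>1/4$ has probability at most $2n\exp(-L/64)$. By Cauchy–Schwarz, Lemma 4.1 applies at $u$ and shows that the objective is nonnegative. The optimal multipliers of the scalar constraints give $d$. ∎

**Lemma 4.3.** *Let $f$ be admissible. There are $T_0\subseteq\mathcal I$ with $|\mathcal I\setminus T_0|\le2qL$ and a power of two $\sigma\in[\varepsilon/64,3]$ such that, with $\lambda=2L\sigma/q$:*

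1. *$f(u)+\lambda\|u\|^2\ge\sigma$ for all $u\in\mathbb R^{T_0}$;*
2. *for every $T\subseteq T_0$ with $|T_0\setminus T|\le q$, some $u^*\in\mathbb R^T$ satisfies $\|u^*\|_\infty\le1/2$ and $f(u^*)\le2\sigma$.*

*Proof.* Suppose that $f\ge\theta$ on the cube of radius $1/2$ in $\mathbb R^T$, where $\theta$ is a power of two. Apply Lemma 4.2 to $f-\theta$ on $\mathbb R^T$. Let $\sigma$ be the largest power of two not exceeding $\theta+e^Td/L$. Then $\sigma\ge\theta$, and at most $q$ indices have $d_i>2L\sigma/q$. Deleting them gives a set $T_0$ with property 1.

Start with $T=\mathcal I$ and $\theta\in[\varepsilon/64,\varepsilon/32]$. Whenever property 2 fails for a set $T$, repeat the step with this set and $\theta=2\sigma$. Each round at least doubles $\sigma$ and deletes at most $2q$ indices. Since $\sigma\le f(0)\le3$, there are at most $L$ rounds. ∎

From now on we restrict $f$ to $\mathbb R^{T_0}$ and divide it by $\lambda$, keeping the names $f$ and $B$. Since $\lambda\ge\varepsilon/n$, we have

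$$
f(u)+\|u\|^2\ge\frac q{2L},\qquad f(u^*)\le\frac qL,\qquad B\succeq-I,\qquad\|B\|_{\max}\le\frac{3L^2}{n\varepsilon}. \tag{9}
$$

So far only nonnegativity on a cube has been used. The next lemma uses the whole orthant, by testing $f$ on sparse random vectors with large positive entries.

**Lemma 4.4.** *Let $T\subseteq T_0$ with $|T_0\setminus T|\le q$, and let $\alpha\in[1/n,n]$. Let $Z=Z'+Z''$ have rows indexed by $T$ and at most $n$ columns. Suppose that $Z'\ge0$, $Z'e\le e$, $\|Z''\|_{\max}\le\alpha$ and $\|Z''_i\|^2\le\alpha$ for all $i$. Then*

$$
\operatorname{tr}(Z^TB_{TT}Z)\ge-\alpha n .
$$

*Proof.* Let $\xi_j=(p_j/\alpha-1)/L$, where the $p_j$ are independent Poisson variables of mean $\alpha$. The vector $\zeta=Z\xi$ is centered and has covariance $ZZ^T/(\alpha L^2)$. We always have $Z'\xi\ge-e/L$. Since $\exp(-a)-1+a\le a^2$ for $|a|\le1$,

$$
\mathbb E\exp\big(-L(Z''\xi)_i\big)\le\exp\big(\|Z_i''\|^2/\alpha\big)\le3 .
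$$

With $u^*$ from Lemma 4.3(2), it follows that $u^*+\zeta\ge-e$ except with probability $3n\exp(-L/4)$. As $\mathbb E\|\zeta\|^4\le n^C$, Lemma 4.1 applies. It gives $\operatorname{tr}(Z^TB_{TT}Z)\ge-2\alpha qL\ge-\alpha n$. ∎

### 4.2 A Structured Minorant

The matrix $B$ may have very large positive eigenvalues and very uneven rows. We remove both by a variational argument.

**Proposition 4.1.** *Suppose that $|\mathcal I|>4n/L$. There are a set $T_1\subseteq T_0$ with $|T_0\setminus T_1|\le2q$, a number $\beta$ with $1/n\le\beta\lesssim1$, and a symmetric matrix $M=D+F+N$ indexed by $T_1$, such that:*

1. *$f(u)\ge\gamma+2g^Tu+u^TMu$ on $\mathbb R^{T_1}$, for some $\gamma\gtrsim n$ and some $g$ with $\|g\|^2\lesssim n$;*
2. *$D$ is the diagonal part of $M$ and $\|D\|\lesssim\beta$, while $N\ge0$ has row sums $\lesssim1$;*
3. *$F$ is symmetric with zero diagonal, $\|F\|\lesssim1$, $\|F\|_{\max}\lesssim\beta$, and $\|F_i\|^2\lesssim\beta$ for all $i$;*
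4. *either $\beta\lesssim1/n$ or $\operatorname{tr}D\gtrsim\beta n$, and in both cases $\beta n\lesssim1/\varepsilon$.*

*The objects $T_1,\beta,D,F,N$ depend only on $T_0$ and $B$.*

*Proof.* Put $\Lambda=L^6$.

*Step 1: a variational problem.* For $T\subseteq T_0$ and a symmetric $S$ with $B_{TT}-S+\Lambda I\succ0$, define

$$
Z=\Lambda(B_{TT}-S+\Lambda I)^{-1},\qquad\Pi=I-Z,\qquad\Phi=1+\operatorname{tr}(Z-I-\log Z).
$$

Choose $(T,S)$ to minimize

$$
\frac qL\log\Phi+|T_0\setminus T|+\frac8\Lambda\sum_{i,j}|S_{ij}| .
$$

A minimizer exists, because the objective tends to infinity at the boundary of its domain and as $\|S\|\to\infty$. At $(T_0,0)$ we have $\Phi\le1+nL$ by (9). Hence the minimizer satisfies $\Phi\le1+nL$ and $|T_0\setminus T|\le q$. Put $\alpha=4L\Phi/q$, so that $1/n\le\alpha\lesssim1$.

Deleting an index $i$ from $T$ and $S$ replaces $Z$ by the Schur complement of $Z_{ii}$. This decreases $\Phi$ by

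$$
\delta_i=Z_{ii}-1-\log Z_{ii}+\sum_{j\ne i}Z_{ij}^2/Z_{ii}\ \ge0 .
$$

Minimality therefore gives $q\delta_i/(L\Phi)+8\|S_i\|_1/\Lambda\le1$. In particular $\|S\|\le\max_i\|S_i\|_1\le\Lambda/8$. By (9), the eigenvalues of $Z$ then lie in $[\exp(-L/8),2]$. On this interval,

$$
(z-1)^2/4\le z-1-\log z\le L(z-1)^2 .
$$

Consequently,

$$
\|S_i\|_1\le\Lambda/8,\qquad\|\Pi\|\le1,\qquad\|\Pi_i\|^2\le4\delta_i\le\alpha,\qquad\|\Pi\|_F^2\ge(\Phi-1)/L. \tag{10}
$$

The gradient of $\Phi$ with respect to $S$ is $-(\Pi-\Pi^2)/\Lambda$. Stationarity says that $|(\Pi-\Pi^2)_{ij}|\le2\alpha$, and that this entry equals $2\alpha\operatorname{sign}S_{ij}$ if $S_{ij}\neq0$. Since $|(\Pi^2)_{ij}|\le\alpha$, we get

$$
\|\Pi\|_{\max}\le3\alpha,\qquad\Pi_{ij}S_{ij}\ge0. \tag{11}
$$

*Step 2: the minorant.* For $u\in\mathbb R^T$, let

$$
\tilde f(u)=u^TSu+\min_{v\in\mathbb R^T}\big\{f(v)-v^TSv+\Lambda\|u-v\|^2\big\}.
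$$

Then $\tilde f\le f$, and $\tilde f(u)=\gamma+2g^Tu+u^TMu$ with $M=\Lambda\Pi+S$. Here $g=-\Lambda v_0$, where $v_0$ is the minimizer for $u=0$. By (9),

$$
\frac q{2L}+\frac\Lambda2\|v_0\|^2\le\gamma\le f(u^*)+2\Lambda\|u^*\|^2\lesssim n .
$$

This proves property 1 on $\mathbb R^T$, and hence on every coordinate subspace of it.

*Step 3: the diagonal.* From $(B_{TT}-S)Z=\Lambda\Pi$ we obtain

$$
ZB_{TT}Z=M-\Lambda\Pi^2-\Pi S-S\Pi+\Pi S\Pi .
$$

By (10) and (11),

$$
\|ZB_{TT}Z-M\|_{\max}\le2\Lambda\alpha,\qquad(ZB_{TT}Z)_{ii}\le M_{ii}-\tfrac\Lambda2\|\Pi_i\|^2. \tag{12}
$$

Apply Lemma 4.4, with parameter $3\alpha$, to the columns of $Z=I-\Pi$ indexed by any $X\subseteq T$. This yields

$$
\sum_{i\in X}M_{ii}\ \ge\ \frac\Lambda2\sum_{i\in X}\|\Pi_i\|^2-3\alpha n. \tag{13}
$$

*Step 4: deleting exceptional indices.* Let $r=\lfloor n/L^7\rfloor$, so that $r\Lambda^2\ge nL^5/2$. Let $\beta_j$ be the maximum of $\Lambda^2\alpha$ and the $(jr)$th largest diagonal entry of $M$. These numbers are nonincreasing and lie in $[1/n,n]$. Hence some $j\le L$ has $\beta_{j+4}\ge\beta_j/2$. Put $\beta=\beta_j$. We make three deletions.

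First, delete the $jr$ indices with the largest diagonal entries. All remaining indices have $M_{ii}\le\beta$.

Second, delete the indices with $M_{ii}<-2\beta$. By (13), there are fewer than $r$ of them.

Third, take a maximal matching of remaining pairs $\{i,l\}$ with $M_{il}<-2\beta$, and delete its endpoints. This matching has fewer than $r$ pairs. Indeed, (12) shows that each such pair satisfies

$$
(e_i+e_l)^TZB_{TT}Z(e_i+e_l)\le2\beta-4\beta+8\Lambda\alpha\le-\Lambda^2\alpha .
$$

Lemma 4.4, with parameter $6\alpha$ and the columns $Z(e_i+e_l)$, bounds the sum over the matching below by $-6\alpha n$.

Let $T_1$ be the remaining set. Then $|T\setminus T_1|\le(L+3)r\le n/(2L^5)$. Restrict all matrices to $T_1$. Let $D$ be the diagonal part of $M$, let $N$ consist of the positive off-diagonal entries of $S$, and put $F=M-D-N$. The negative entries of $S$ now have absolute value at most $2\beta+3\Lambda\alpha\le3\beta$. Properties 2 and 3 follow from (10) and (11).

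*Step 5: the trace.* There are three cases.

- Suppose that $\beta>2\Lambda^2\alpha$. After the first deletion, at least $4r$ indices have $M_{ii}\ge\beta/2$, and at least $r$ of them lie in $T_1$. Applying (13) to the other indices of $T_1$ gives $\operatorname{tr}D\ge r\beta/2-3\alpha n\gtrsim\beta n$.
- Suppose that $\beta\le2\Lambda^2\alpha$ and $\Phi\ge2$. By (10), $\sum_{i\in T}\|\Pi_i\|^2\ge\Phi/(2L)\ge\alpha n/L^5$. The deleted rows contribute at most $\alpha n/(2L^5)$. Hence (13) gives $\operatorname{tr}D\ge\alpha n\gtrsim\beta n$.
- Suppose that $\beta\le2\Lambda^2\alpha$ and $\Phi<2$. Then $\beta\lesssim1/n$.

Finally, property 1 implies $M\preceq B_{T_1T_1}$. Thus $\operatorname{tr}D\lesssim1/\varepsilon$ by (9), which completes property 4. ∎

### 4.3 Two Families of Subsimplices

Let $m=|T_1|$, so that $n/L\le m\le n$. Call an $m\times m$ matrix $W\ge0$ a *frame* for $M$ if its row and column sums are $\lesssim1$ and there is a symmetric $K$ with

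$$
W^TMW\succeq K,\qquad K_{ij}\ge-\tilde O(1/n),\qquad\|K_i\|_1\lesssim1\quad\text{for all }i,j .
$$

The columns of a frame will be the edge directions of a certified simplex. Since $W^TNW$ is nonnegative with row sums $\lesssim1$, a frame for $D+F$ is a frame for $M$.

We will twice use the following *damping* operation. Given $a$ with $\|a\|^2\lesssim n$, multiply column $j$ of $W$ by the largest power of two not exceeding $1/(1+|(W^Ta)_j|)$. The result is again a frame, and it satisfies $\|W^Ta\|_\infty\le1$. By the arithmetic–geometric mean inequality, $|\det W|^{1/m}$ decreases by a factor $\lesssim1$. Each multiplier has at most $L$ possible values.

If $\beta\lesssim1/n$, then $W=I$ is a frame. In the next two lemmas we therefore assume that $\bar d:=\operatorname{tr}D/m\gtrsim\beta$.

**Lemma 4.5.** *There is a frame with $|\det W|^{1/m}\gtrsim(\beta n)^{-1/4}$.*

*Proof.* Choose $R$ of the form $2^j-1$ with $\sqrt{\beta n}/3\le R\le\sqrt{\beta n}$. Note that $R/n\le\beta$. Sylvester's Hadamard matrix of order $R+1$ yields a zero-one matrix of order $R$ whose determinant has absolute value $(R+1)^{(R+1)/2}/2^R$.

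Form a block diagonal matrix from $\lfloor m/R\rfloor$ copies of this matrix, each divided by $R$, and fill the remaining diagonal positions with $1/n$. Let $W$ be obtained by permuting its rows uniformly at random. Then $|\det W|^{1/m}\gtrsim R^{-1/2}$.

Take $K=W^T(D+F)W$. Entries involving a leftover column are $\tilde O(1/n)$, and the absolute row sums of $W^TDW$ are $\lesssim1$. Since $\beta/R^2\le9/n$, it suffices to show that the supports $X,Y$ of any two block columns, possibly equal, satisfy

$$
\mathbf 1_X^TD\mathbf 1_Y\ge-\tilde O(\beta),\qquad|\mathbf 1_X^TF\mathbf 1_Y|\lesssim\beta \tag{14}
$$

with probability at least $1-n^{-3}$.

The set $X\cap Y$ is uniformly random of some fixed size $p$. By Hoeffding's inequality, except with probability $\exp(-L/2)$,

$$
\mathbf 1_X^TD\mathbf 1_Y\ge p\bar d-\sqrt{pL}\,\|D\|\ge-L\|D\|^2/(4\bar d).
$$

This is the first bound in (14).

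For the second, let $Y$ be a uniformly random subset, of fixed size at most $R$, of a set with at least $m/2$ elements. For a vector $a$ indexed by the latter set, Bernstein's inequality gives, except with probability $n^{-20}$,

$$
|a^T\mathbf 1_Y|\lesssim\frac Rn|e^Ta|+\sqrt{R/n}\,\|a\|+\|a\|_\infty. \tag{15}
$$

The right-hand side is $\lesssim\beta$ whenever $\|a\|_\infty\lesssim\beta$ and $\|a\|^2\lesssim\beta$. By Proposition 4.1(3), this applies to the rows of $F$, to the rows of $F^2$, and to $(R/n)Fe$. Hence $b=F\mathbf 1_Y$ satisfies

$$
\|b\|_\infty\lesssim\beta,\qquad\|b\|^2=\mathbf 1_Y^TF^2\mathbf 1_Y\lesssim R\beta,\qquad(R/n)|e^Tb|\lesssim\beta .
$$

Now let $X$ and $Y$ be the images of two fixed disjoint sets of size at most $R$ under the permutation. Condition on $Y$, and apply (15) to $X$ and to the restriction of $b$ to the complement of $Y$. This gives $|\mathbf 1_X^TF\mathbf 1_Y|\lesssim\beta$, except with total probability $n^{-18}$.

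Since $F$ has zero diagonal, $\mathbf 1_Y^TF\mathbf 1_Y$ is four times the average of $\mathbf 1_{Y'}^TF\mathbf 1_{Y\setminus Y'}$ over $Y'\subseteq Y$. Each term is at most $n^2$ in absolute value and violates the preceding bound with probability at most $n^{-18}$. By Markov's inequality, $|\mathbf 1_Y^TF\mathbf 1_Y|\lesssim\beta$ except with probability $n^{-14}$. Splitting general $X$ and $Y$ into $X\setminus Y$, $X\cap Y$ and $Y\setminus X$ proves (14). ∎

**Lemma 4.6.** *If $\beta\ge n^{-1/5}$, there is a frame with $|\det W|^{1/m}\gtrsim\beta$.*

*Proof.* Put $\tilde F=(I-E/m)F(I-E/m)$ and $M_0=D+\tilde F$. Then

$$
F-\tilde F=(ea^T+ae^T)/m\quad\text{for some $a$ with }\|a\|^2\lesssim n. \tag{16}
$$

Moreover, $\tilde Fe=0$, $\|\tilde F\|\lesssim1$, $\|\tilde F\|_F^2\lesssim\beta m$ and $|\tilde F_{ii}|\lesssim n^{-1/2}$.

Let $\Gamma$ be a large power of $L$, and put $s=\lceil\beta m/\Gamma\rceil$ and $R=m/s$. Then $\Gamma/2\le\beta R\le\Gamma$. Assign each index independently and uniformly to one of $s$ blocks. Let $J$ be the $m\times s$ incidence matrix and let $J_0=J-\mathbb EJ$. By Bernstein's inequality, with probability $1-o(1)$ all blocks have size in $[R/2,2R]$ and $J^TDJ\succeq(R\bar d/2)I$.

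For a fixed matrix $X$ with at most $n$ rows, (5) gives

$$
\mathbb E\|XJ_0\|^2\lesssim\|X\|^2+\|X\|_F^2/s. \tag{17}
$$

Since $\tilde FJ=\tilde FJ_0$, we obtain $\mathbb E\|\tilde FJ\|\lesssim\sqrt\Gamma$.

Next consider $J^T\tilde FJ=J_0^T\tilde FJ_0$. By (17) with $X=I$, the diagonal of $\tilde F$ contributes $\tilde O(Rn^{-1/2})\le1$ to the expected norm. For the off-diagonal part $\tilde F'$, decouple and apply (17) with $X=J_0'^T\tilde F'$. This matrix has $s$ rows, so $\|X\|_F^2/s\le\|X\|^2$. A second application of (17) gives $\mathbb E\|X\|^2\lesssim\Gamma$. Hence $\mathbb E\|J^T\tilde FJ\|\lesssim\sqrt\Gamma$.

Fix an assignment for which the block estimates hold and both norms are $\lesssim\sqrt\Gamma$. As $R\bar d\gtrsim\Gamma$, we can fix $\Gamma$ so large that $J^TM_0J\succeq(R\bar d/4)I$. Let $P=J(J^TJ)^{-1}J^T$, the projector that averages over blocks. Then

$$
PM_0P\succeq\frac{\bar d}8P,\qquad\|M_0P\|\le\|D\|+\sqrt{2/R}\,\|\tilde FJ\|\lesssim\sqrt\beta .
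$$

For $W=P+tI$ with $t>0$, it follows that

$$
y^TW^TM_0Wy\ge\frac{\bar d}8\|Py\|^2-2t\|M_0P\|\,\|Py\|\,\|y\|-t^2\|M_0\|\,\|y\|^2
\ge\frac{\bar d}{16}\|Py\|^2-L^Ct^2\|y\|^2 .
$$

The matrix $P$ is nonnegative, and $P_{ii}\ge1/(2R)\gtrsim\beta$. We can therefore choose $t$ with $\beta\lesssim t\le1$ so that $K=(\bar d/16)P-L^Ct^2I$ is entrywise nonnegative. Then $W$ is a frame for $M_0$, and $\det W\ge t^m$.

Damp $W$ with the vector $a$ from (16). All entries of $W^T(F-\tilde F)W$ become $\tilde O(1/n)$, so $W$ is a frame for $D+F$. ∎

Write $f[u,v]$ for the symmetric biaffine function with $f[u,u]=f(u)$.

**Proposition 4.2.** *Let $f$ be admissible. There are $T\subseteq\mathcal I$ with $|\mathcal I\setminus T|\le4n/L$ and a matrix $W\ge0$ indexed by $T$ such that:*

1. *the row and column sums of $W$ are at most $1/L$, and $|\det W|\ge(\mu L^C)^{-n}$;*
2. *for every $z\in[0,1]^T$, the points $u^0=-Wz$ and $u^j=u^0+nWe_j$, $j\in T$, satisfy $(f[u^i,u^j])_{i,j}\in\mathcal{SPN}$.*

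*Given $\mathcal I$ and the quadratic part of $f$, there are at most $L^{Cn}$ possibilities for $(T,W)$.*

*Proof.* If $|\mathcal I|\le4n/L$, take $T=\emptyset$, with the empty determinant equal to one. Otherwise normalize $f$ as in (9) and take $T=T_1$.

We have $\max\{(\beta n)^{-1/4},\beta\}\ge n^{-1/5}$, and $(\beta n)^{-1/4}\gtrsim\varepsilon^{1/4}$ by Proposition 4.1(4). The preceding constructions thus give a frame whose determinant has $m$th root $\gtrsim1/\mu$ in absolute value. Damp it with the vector $g$ of Proposition 4.1. Call the result $W_0$, with associated matrix $K$, and put $W=\rho W_0$. Then

$$
f(nWy)\ \ge\ \varphi(y):=\gamma+2\rho n\,g^TW_0y+\rho^2n^2\,y^TKy\qquad\text{for all }y .
$$

The points $u^j$ correspond to $y^0=-z/n$ and $y^j=y^0+e_j$. By the definition of a frame and the bound $\|W_0^Tg\|_\infty\le1$,

$$
\varphi[y^i,y^j]\ge\gamma-4\rho n-\rho^2\,\tilde O(n).
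$$

Since $\gamma\gtrsim n$, a suitable $\rho=L^{-C}$ makes all these numbers nonnegative and gives property 1. The difference $f(nWy)-\varphi(y)$ is a nonnegative quadratic polynomial, hence a sum of squares of affine functions. It therefore contributes a positive semidefinite matrix, which proves property 2.

The pair $(T,W)$ is determined by the quadratic part of $f$ together with $T_0$, $\sigma$ and the last damping multipliers. These have at most $2^n\cdot L\cdot L^n$ possible values. ∎

### 4.4 The Upper Bound

It remains to assemble the local simplices into a cover. Each of them contains a parallelepiped, and the translates of that parallelepiped tile space.

**Theorem 4.1.** *For every $Q$, we have $\chi(Q,\varepsilon)\le(\mu L^C)^n$. Consequently, the upper bound in (1) holds.*

*Proof.* Assume $\|Q\|_{\max}=1$. Put $A=Q-(\nu(Q)-\varepsilon/2)E$ and $\eta=\varepsilon/1000$. Then $\|A\|_{\max}\le3$, and $x^TAx\ge\varepsilon(e^Tx)^2/2$ for $x\ge0$. For each point of $\Delta_n$ we construct an $\varepsilon$-certified subsimplex containing it. We then count the subsimplices that can arise.

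*Construction.* Let $o$ index a largest coordinate of the point. Multiply the point by a factor in $(1/2,1]$ so that the resulting vector $x$ has $x_o$ equal to a power of two. Call $i\neq o$ *small* if $x_i<\eta/n$ and *large* if $x_i>L/n$. At most $n/L$ indices are large.

Let $\mathcal I$ consist of the other indices $i\ne o$. For $i\in\mathcal I$, let $a_i$ be the power of two with $a_i\le x_i<2a_i$. The polynomial

$$
f(u)=(x+a\circ u)^TA(x+a\circ u),\qquad u\in\mathbb R^{\mathcal I},
$$

is admissible, and its quadratic part depends only on $\mathcal I$ and $a$. Take $(T,W)$ from Proposition 4.2.

Choose $z\in[0,1)^T$ such that $p=(x_i/a_i)_{i\in T}-Wz$ lies in the lattice $W\mathbb Z^T$. For $i\notin T\cup\{o\}$, choose $\delta_i\in[0,\eta/n)$ such that $x_i-\delta_i$ is a multiple of $\eta/n$. Put $\delta_i=0$ for the other indices. Define

$$
\bar v^j=x+a\circ u^j,\quad v^j=\bar v^j-\delta\qquad(j\in T\cup\{0\}),
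$$

$$
\bar v^i=\bar v^0,\quad v^i=v^0+\eta e_i\qquad(i\notin T\cup\{o\},\ 1\le i\le n).
$$

The $n$ vectors $v^j$ are nonnegative. They are affinely independent and share the positive coordinate $x_o$, so they are linearly independent. Their convex hull contains $x$, because

$$
x=v^0+\sum_{j\in T}\frac{z_j}n(v^j-v^0)+\sum_{i\notin T\cup\{o\}}\frac{\delta_i}\eta(v^i-v^0)
$$

and all $n-1$ coefficients lie in $[0,1/n)$.

*Certification.* By Proposition 4.2(2), the matrix $((\bar v^i)^TA\bar v^j)_{i,j}$ lies in $\mathcal{SPN}$. By Proposition 4.2(1) and $a_i\le L/n$, we have

$$
\|\bar v^j\|_1\le2,\qquad\|v^j-\bar v^j\|_1\le2\eta,\qquad e^Tv^j\ge1/4 .
$$

Hence

$$
(v^i)^T\big(A+\tfrac\varepsilon2E\big)v^j\ \ge\ (\bar v^i)^TA\bar v^j-30\eta+\frac\varepsilon{32}\ \ge\ (\bar v^i)^TA\bar v^j .
$$

By (2), the normalized vectors $v^j/e^Tv^j$ span an $\varepsilon$-certified subsimplex containing the given point.

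*Counting.* The subsimplex is determined by three groups of data.

- The index $o$, the value $x_o$, the classification of the indices, the vector $a$ and the pair $(T,W)$ have at most $L^{Cn}$ possible values together.
- The tile $p+W[0,1)^T$ meets $[1,2]^T$, so it lies in $[0,3]^T$. Distinct tiles are disjoint. Hence $p$ has at most $3^n/|\det W|\le(\mu L^C)^n$ possible values.
- For a small index, $x_i-\delta_i=0$. At most $5n/L$ other indices lie outside $T\cup\{o\}$. For each of them, $x_i-\delta_i$ has at most $n/\eta+1\le\exp(L)$ possible values. These contribute a factor of at most $\exp(5n)$.

Multiplying the three bounds proves the theorem. ∎

## 5 Concluding Remarks

Theorems 3.1 and 4.1 determine the worst-case cost of closing the doubly nonnegative gap by subsimplices, up to a polylogarithmic factor per variable. Proposition 2.2 shows that the superexponential growth comes from the shape of the pieces, since doubling the number of facets brings the count down to $2^n$.

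Three questions remain open.

1. The cover in Theorem 4.1 is not a partition. For partitions with $\varepsilon\le n^{-4/5}$, our results place the worst case between $n^{n/5-o(n)}$ and $n!$.
2. The same two bounds are all that we obtain for covers with $\varepsilon=0$. To settle this case, it would suffice to remove the logarithmic dependence on $\varepsilon$ from Theorem 4.1.
3. One may replace the doubly nonnegative bound by a fixed higher level of a sum-of-squares hierarchy. The upper bound continues to hold, but we do not know how the exponent depends on the level.
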